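# Describing Connected Sub-graphs by an Integer LMI of Order O(√n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Saligrama and Chen described the connected sub-graphs of an $n$-node graph by an $n\times n$ linear matrix inequality (LMI) in $\Theta(n^2)$ binary variables. We show that, for every graph, an LMI of order $O(\sqrt n)$ suffices. Its variables are the $n$ binary node indicators and $O(n)$ continuous auxiliary variables, and its coefficients have $O(n\log n)$ bits. With $O(\log n)$-bit coefficients we obtain order $n^{1/2+o(1)}$. Without auxiliary variables we obtain order $n$. We prove that the orders $\sqrt n$ and $n$ are optimal up to constants in the worst case, already on the square lattice and for arbitrary real coefficients. These results concern exact descriptions under integrality constraints. We claim no guarantee for their continuous relaxations.

## 1 Introduction

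Let $G=(V,E)$ be a graph on $n$ nodes with a measurement at each node. A disease outbreak or a network intrusion typically affects a connected set of nodes whose shape is unknown. Searching for that set means optimizing a score over all connected sub-graphs, so connectivity has to be written as a constraint.

The main theorem of Qian, Saligrama and Chen [1, Thm. 3] provides such a constraint. If $f$ is the indicator of a node set and $M=ff^T$, the set is connected exactly when a certain $n\times n$ matrix, linear in $M$, is positive semidefinite. A further $\Theta(n^2)$ scalar inequalities force a binary $M$ to have the form $ff^T$. Later work developed anchored versions with statistical guarantees [2] and faster solvers [3], again with matrices of order $n$. To our knowledge, no exact description of sublinear order was known for general graphs.

We determine the smallest possible order in the worst case, both with and without auxiliary variables.

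| Description | Order | Binary variables | Continuous variables |
|---|---|---|---|
| [1, Thm. 3] | $n$, plus $\Theta(n^2)$ inequalities | $n(n+1)/2$ | $0$ |
| Thm. 2 | $n$ | $n$ | $0$ |
| Thm. 3(a), $O(n\log n)$-bit coefficients | $O(\sqrt n)$ | $n$ | $O(n)$ |
| Thm. 3(b), $O(\log n)$-bit coefficients | $n^{1/2+o(1)}$ | $n$ | $n^{1+o(1)}$ |

The construction first expresses connectivity as a linear system containing only $2n$ products of variables, however dense $G$ is. It then computes all these products inside one product of matrices of order $O(\sqrt n)$, using a degeneration due to Strassen [4]. Integrality of $f$ allows an LMI to enforce that matrix product exactly.

Sec. 2 defines LMI descriptions. Sec. 3 gives the constructions and lower bounds. Sec. 4 compares other formulations, and Sec. 5 discusses limitations. Full proofs are in the supplementary section.

## 2 Problem Setup

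Let $G$ be a simple undirected graph on $V=[n]=\{1,\dots,n\}$, $n\ge2$, with adjacency matrix $A$. A set $S\subseteq V$ has indicator $f=\mathbf 1_S$, and $L_S$ is the Laplacian of the sub-graph it induces. Let $\Lambda$ be the family of sets inducing a connected sub-graph, including the empty set.

We write $J$ for the all-one matrix and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

An **LMI description** of $\Lambda$, of **order** $r$ with $t$ **auxiliary variables**, is an affine map $F$ from $\mathbb R^n\times\mathbb R^t$ to real symmetric $r\times r$ matrices such that, for every $S\subseteq V$,

$$S\in\Lambda\iff F(\mathbf 1_S,y)\succeq0\ \text{ for some } y\in\mathbb R^t .$$

Several LMIs are combined block-diagonally. Their orders add, and each scalar inequality contributes one.

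Allowing free affine equations would change nothing. They would be solvable at $f=0$ and at every unit vector, hence at every $f$, and could be eliminated by substitution.

## 3 Characterizing Connectivity with Small LMIs

Sec. 3.1 removes the matrix variable $M$. Sec. 3.2 reduces the order, and Sec. 3.3 shows that both descriptions have optimal order in the worst case.

### 3.1 A Description in the Node Variables

Put $K=12n^6$ and define

$$d(f)=Af+K(\mathbf 1-f),\qquad H(f)=\operatorname{diag}(d(f))-A+J .$$

This matrix is affine in $f$, and its principal block on $S$ is $L_S+J$.

**Lemma 1.** *Let $f=\mathbf 1_S$.*

*(a) If $S\in\Lambda$, then $H(f)\succeq I/(2n^2)$.*

*(b) If $S\notin\Lambda$, let $C$ be a component of $S$, let $C'=S\setminus C$, and put $h=|C'|\mathbf 1_C-|C|\mathbf 1_{C'}$. Then $H(f)h$ vanishes on $S$, and $\|H(f)h\|_\infty\le\|h\|_1\le n^2/2$.*

In case (b) we have $h\ne0$ and $h^TH(f)h=0$. The lemma therefore gives the following.

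**Theorem 2.** *For every graph, $S\in\Lambda$ if and only if $2n^2H(\mathbf 1_S)-I\succeq0$.*

### 3.2 Reducing the Order

Our main result is the next theorem.

**Theorem 3.** *For every graph on $n\ge2$ nodes, one can construct in polynomial time LMI descriptions of $\Lambda$ with integer coefficients and the following parameters.*

*(a) Order $11\lceil\sqrt{2n}\,\rceil+2$, with $O(n)$ auxiliary variables and coefficients of $O(n\log n)$ bits.*

*(b) Order $\sqrt n\,2^{O(\sqrt{\log n})}$, with $n\,2^{O(\sqrt{\log n})}$ auxiliary variables and coefficients of $O(\log n)$ bits.*

The proof uses three lemmas. The first turns connectivity into a linear system that tolerates small errors. For $x=(z,\pi)$ and $p=(p^1,p^2)$ in $\mathbb R^n\times\mathbb R^n$, define the affine map

$$\Phi(x,p)=\Big(p^1+(J-A)z-p^2,\ \ \big(\pi_v+\textstyle\sum_{u<v}p^2_u-1\big)_{v\in V}\Big).$$

Put $\ell(f)=(d(f),f)$, $R=3n^2$ and $\delta=1/(3n^2)$. When $p=\ell(f)\circ x$, the second half of the system $\Phi=0$ selects the first node $o$ of $S$. The first half then reads $H(f)z=\mathbf 1_{\{o\}}$.

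**Lemma 4.** *Let $f=\mathbf 1_S$.*

*(a) If $S\in\Lambda$, some $x$ with $\|x\|\le R$ satisfies $\Phi(x,\ell(f)\circ x)=0$.*

*(b) If $S\notin\Lambda$, no $x$ with $\|x\|_\infty\le R$ satisfies $\|\Phi(x,\ell(f)\circ x)\|_\infty\le\delta$.*

The second lemma enforces a matrix product once the Frobenius norm of one factor is known. For $X\in\mathbb R^{r_1\times r_2}$ and $Y\in\mathbb R^{r_2\times r_3}$, let

$$\Psi(X,Y,U,Z,W)=\begin{pmatrix}I&X^T&Y\\ X&U&Z\\ Y^T&Z^T&W\end{pmatrix}.$$

This matrix has order $r_1+r_2+r_3$. Such Schur-complement liftings are standard in integer semidefinite programming; see [7].

**Lemma 5.** *There exist symmetric $U,W$ with $\Psi(X,Y,U,Z,W)\succeq0$ and $\operatorname{tr}U\le\|X\|_F^2$ if and only if $Z=XY$.*

The third lemma packs many scalar products into one matrix product. Part (a) is Strassen's degeneration [4], with a weaker constant. Part (b) is the Ruzsa–Szemerédi construction [6] from Behrend's sets [5]. We include proofs to fix the parameters.

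**Lemma 6.** *Let $N\ge2$ and $0<\eta<1$. There are linear maps $X:\mathbb R^N\to\mathbb R^{r_1\times r_2}$, $Y:\mathbb R^N\to\mathbb R^{r_2\times r_3}$ and $P:\mathbb R^{r_1\times r_3}\to\mathbb R^N$ such that*

$$\|P(X(w)Y(x))-w\circ x\|_\infty\le\eta\,\|w\|_\infty\|x\|_\infty\quad\text{for all }w,x .$$

*They can be chosen in either of two ways.*

*(a) $(r_1,r_2,r_3)=(q,2q,q)$ with $q=\lceil\sqrt N\rceil$, and every nonzero coefficient is $(\eta/q)^j$ for an integer $|j|\le3q^2$.*

*(b) $r_1+r_2+r_3\le\sqrt N\,2^{O(\sqrt{\log N})}$, and all coefficients are $0$ or $1$.*

We can now write the LMI. Apply Lemma 6 with $N=2n$ and $\eta=1/(432n^{12})$. The function $\|X(\ell(f))\|_F^2$ is a quadratic polynomial in $f$, so it equals $c_0+f^Tg(f)$ for a constant $c_0$ and an affine map $g$.

Let $q=\lceil\sqrt{2n}\,\rceil$. For a vector $w$ of length at most $2n$, let $[w]$ be the $q\times q$ matrix that lists its entries row by row, padded with zeros. The constraints are

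$$\Psi\big([f],[g(f)]^T,U_0,Z_0,W_0\big)\succeq0,\qquad \operatorname{tr}U_0\le\mathbf 1^Tf, \tag{1}$$

$$\Psi\big(X(\ell(f)),Y(x),U,Z,W\big)\succeq0,\qquad \operatorname{tr}U\le c_0+\operatorname{tr}Z_0, \tag{2}$$

$$\big\|[x]\big\|\le R,\qquad \big\|[\Phi(x,P(Z))]\big\|\le\delta/2 . \tag{3}$$

The auxiliary variables are $x,U_0,Z_0,W_0,U,Z,W$. For binary $f$, Eq. (1) computes the Frobenius norm needed in Eq. (2). Eq. (2) then computes the $2n$ products, and Eq. (3) tests the linear system.

**Corollary 7.** *For every $k$ and every $n\times n$ matrix $Q$, maximizing $f^TQf$ over connected sets of size $k$ is a mixed-integer semidefinite program with a linear objective, $n$ binary variables, $O(n)$ continuous variables and one LMI of order $O(\sqrt n)$.*

**Remark:** (1) Corollary 7 covers every objective that is linear in the matrix $M$ of [1]. This includes edge features and the fixed-size elevated mean statistics. (2) Thm. 3 hides no bound constraints. Eq. (1) implies $\|f\|^2\le\mathbf 1^Tf$, so every feasible $f\in\mathbb Z^n$ is binary.

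### 3.3 Lower Bounds on the Order

We say that $G$ **has $m$ legs** if there are a nonempty connected set $C$ and distinct nodes $a_1,b_1,\dots,a_m,b_m$ outside $C$ such that:

- every $b_i$ has a neighbor in $C$, and no $a_i$ does;
- the edges among these $2m$ nodes are exactly the pairs $a_ib_i$.

A star with each edge subdivided once has $(n-1)/2$ legs. The square lattice has $(1-o(1))n/8$ legs. To see this, let $C$ consist of the first column and rows $1,5,9,\dots$, and hang legs below these rows in columns $3,5,7,\dots$.

**Theorem 8.** *Suppose $G$ has $m$ legs. Let $F$ be an LMI description of $\Lambda$ of order $r$, with arbitrary real coefficients.*

*(a) For any number of auxiliary variables, $r(r+1)>m/100$. If $F$ is diagonal, that is, a linear program, then $r>m/200$.*

*(b) If there are no auxiliary variables, then $r>m/6000$.*

On the lattice, the optimal order is therefore $\Theta(\sqrt n)$ with auxiliary variables and $\Theta(n)$ without them. Linear programs need $\Omega(n)$ inequalities there, so the saving in Thm. 3 requires semidefiniteness.

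The proof considers the $3^m$ connected configurations of the legs. If $r$ is small, each configuration admits a dual functional that it fails to maximize on most legs. These functionals depend on too few parameters to serve all configurations.

The format of [1], with $M=ff^T$ supplied for free, is not affine in $f$. It cannot go below order $\sqrt n$ either.

**Theorem 9.** *For every $m\ge2$ there is a graph with $n=6m$ nodes and maximum degree $4$ with the following property. Let $F(f)$ be a symmetric $r\times r$ matrix of polynomials of degree at most $\kappa$ in $f$ alone. If $F(\mathbf 1_S)\succeq0$ holds exactly for $S\in\Lambda$, then $r\ge\sqrt m/(\kappa+1)$.*

The proof is a matrix version of the dimension counting for parity of Aspnes, Beigel, Furst and Rudich [10].

## 4 Alternative Formulations

**Linear formulations:** Node-separator formulations use only $f$, but can have exponentially many inequalities [11]. Compact formulations use $O(n+|E|)$ variables and constraints; see [12]. Kaibel and Weltge [15] study linear descriptions of integer sets without auxiliary variables. Hrubeš and Talebanfard [16] study linear descriptions of Boolean sets with them, and also use sign patterns for lower bounds.

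**Laplacian formulations:** For spanning sub-graphs selected by edge variables, algebraic connectivity gives LMIs of order $n$ [13, 14]. Thm. 2 combines that idea with a diagonal penalty on unselected nodes.

**Descriptions of the ball:** The Euclidean ball in $\mathbb R^n$ shows the same two scales. It needs order $n$ without auxiliary variables and order $\lceil2\sqrt{n-1}\rceil$ with them, as shown by Li and Shu [18] after Kummer [17]. Those lower bounds concern one fixed convex body. Thm. 8 must handle every convex set with the correct binary points.

## 5 Discussion

(1) We improve the exact characterization of [1]. We prove no analogue of [1, Thm. 6] for fractional points. A relaxation that stays inside $[0,1]^n$, as theirs does, needs order at least $m+1$ on a graph with $m$ legs. Indeed, it has the $m$-cube as a section, and every semidefinite lift of an $m$-dimensional polytope has order at least $m+1$ [19].

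(2) Small order need not mean a faster solver. Our LMIs have large coefficients, and Eqs. (1)–(2) are not strictly feasible at binary $f$. We report no experiments.

(3) We do not know whether order $O(\sqrt n)$ is possible with $o(n)$ auxiliary variables.

## Supplementary: Proofs

### Proof of Lemma 1

Write $H=H(f)$.

(a) Suppose $S\neq\emptyset$ and fix $o\in S$. For $w\in\mathbb R^S$, Cauchy–Schwarz along a path gives $(w_v-w_o)^2\le n\,w^TL_Sw$. If $\bar w$ is the mean of $w$, then

$$\|w\|^2=\sum_{v\in S}(w_v-\bar w)^2+|S|\bar w^2\le\sum_{v\in S}(w_v-w_o)^2+(\mathbf 1^Tw)^2\le n^2\,w^T(L_S+J)w .$$

So the block of $H$ on $S$ is at least $n^{-2}I$. The block on $V\setminus S$ is at least $(K-n)I$. The off-diagonal block has at most $n^2/4$ entries, all in $\{0,1\}$, so its norm is at most $n/2$.

For $z\in\mathbb R^n$, let $\alpha$ and $\beta$ be the norms of its parts on and off $S$. Then, also when $S=\emptyset$,

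$$z^THz\ge\frac{\alpha^2}{n^2}-n\alpha\beta+(K-n)\beta^2\ge\frac{\alpha^2}{2n^2}+\Big(K-n-\frac{n^4}2\Big)\beta^2\ge\frac{\|z\|^2}{2n^2}.$$

(b) The vector $h$ is supported on $S$, is constant on each component, and sums to zero. Hence $Hh=0$ on $S$ and $Hh=-Ah$ off $S$. Finally, $\|Ah\|_\infty\le\|h\|_1=2|C||C'|\le n^2/2$. ∎

### Proof of Lemma 4

With $p=\ell(f)\circ x$, the two halves of $\Phi$ are

$$Hz-f\circ\pi\qquad\text{and}\qquad e_v:=\pi_v+\sum_{u<v}f_u\pi_u-1\quad(v\in V).$$

(a) If $S=\emptyset$, take $z=0$ and $\pi=\mathbf 1$. Otherwise let $o=\min S$, and set $\pi_v=1$ for $v\le o$ and $\pi_v=0$ for $v>o$. Then $e=0$ and $f\circ\pi=\mathbf 1_{\{o\}}$. Take $z=H^{-1}\mathbf 1_{\{o\}}$. By Lemma 1(a), $\|x\|\le2n^2+\sqrt n\le R$.

(b) Suppose such an $x$ exists, and let $o=\min S$. We have $\pi_o=1+e_o$. For consecutive elements $u<v$ of $S$, we have $\pi_v=e_v-e_u$. Thus $\|f\circ\pi-\mathbf 1_{\{o\}}\|_\infty\le2\delta$, and

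$$\|Hz-\mathbf 1_{\{o\}}\|_\infty\le3\delta=n^{-2}.$$

For $v\notin S$, we have $d_v(f)\ge K$ and $d_v(f)z_v=(Hz)_v-((J-A)z)_v$. Hence

$$|z_v|\le\frac{n^{-2}+nR}{K}\le\frac1{2n^3}.$$

Apply Lemma 1(b) with $C$ the component of $o$. Since $Hh$ vanishes on $S$,

$$1\le h_o=(Hh)^Tz-h^T\big(Hz-\mathbf 1_{\{o\}}\big)\le n\cdot\frac{n^2}2\cdot\frac1{2n^3}+\frac{n^2}2\cdot\frac1{n^2}=\frac34 .$$

This is a contradiction. ∎

### Proof of Lemma 5

By the Schur complement, $\Psi\succeq0$ is equivalent to

$$\begin{pmatrix}U-XX^T&Z-XY\\ (Z-XY)^T&W-Y^TY\end{pmatrix}\succeq0 .$$

Under the trace condition, the upper left block is positive semidefinite with trace at most zero. It therefore vanishes, and so does the off-diagonal block. Conversely, if $Z=XY$, take $U=XX^T$ and $W=Y^TY$. ∎

### Proof of Lemma 6

Vectors are padded with zeros as needed, and unspecified matrix entries are zero.

(a) Index the coordinates by pairs $(i,k)$ with $1\le i,k\le q$. Put $\epsilon=\eta/q$ and

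$$X(w)_{i,i+k}=\epsilon^{k^2}w_{ik},\qquad Y(x)_{i+k,k}=\epsilon^{-k^2-2ik}x_{ik},\qquad P(Z)_{ik}=\epsilon^{2ik}Z_{ik}.$$

The exponent in $X_{ij}$ is $(j-i)^2$, and the exponent in $Y_{jk}$ is $k^2-2jk$. Since $(j-i)^2+k^2-2jk+2ik=(j-i-k)^2$,

$$P(X(w)Y(x))_{ik}=\sum_{j:\ 1\le j-i,\ j-k\le q}\epsilon^{(j-i-k)^2}\,w_{i,j-i}\,x_{j-k,k}.$$

The term $j=i+k$ is $w_{ik}x_{ik}$. There are fewer than $q$ other terms, each at most $\epsilon\|w\|_\infty\|x\|_\infty$ in absolute value.

(b) Behrend [5] constructs a set $\Gamma\subseteq\{1,\dots,b\}$ of size $b\,2^{-O(\sqrt{\log b})}$ in which $\gamma'+\gamma''=2\gamma$ forces $\gamma'=\gamma''=\gamma$. The construction takes time polynomial in $b$. Choose $b=\sqrt N\,2^{O(\sqrt{\log N})}$ with $b|\Gamma|\ge N$.

Index the coordinates by $(i,\gamma)$ with $1\le i\le b$ and $\gamma\in\Gamma$. With $(r_1,r_2,r_3)=(b,2b,3b)$, put

$$X(w)_{i,i+\gamma}=w_{i\gamma},\qquad Y(x)_{i+\gamma,i+2\gamma}=x_{i\gamma},\qquad P(Z)_{i\gamma}=Z_{i,i+2\gamma}.$$

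A term $X_{ij}Y_{j,i+2\gamma}$ can be nonzero only if $j-i$ and $i+2\gamma-j$ both lie in $\Gamma$. This forces $j=i+\gamma$, so $P(X(w)Y(x))=w\circ x$. ∎

### Proof of Theorem 3 and Corollary 7

*Correctness.* Let $f=\mathbf 1_S$. Then $\|[f]\|_F^2=\mathbf 1^Tf$. By Lemma 5, Eq. (1) can be satisfied exactly when $Z_0=[f][g(f)]^T$. In that case

$$c_0+\operatorname{tr}Z_0=c_0+f^Tg(f)=\|X(\ell(f))\|_F^2 .$$

By Lemma 5 again, for any $x$, Eq. (2) can then be satisfied exactly when $Z=X(\ell(f))Y(x)$.

Take this $Z$ and suppose $\|x\|_\infty\le R$. Since $\|\ell(f)\|_\infty\le2K$, Lemma 6 gives

$$\|P(Z)-\ell(f)\circ x\|_\infty\le2KR\eta=72n^8\eta .$$

In each of the $2n$ coordinates of $\Phi$, the coefficients of $p$ have absolute sum at most $n$. Using $\sqrt{2n}\le n$,

$$\|\Phi(x,P(Z))-\Phi(x,\ell(f)\circ x)\|\le72n^{10}\eta=\delta/2 . \tag{4}$$

Every vector $w$ satisfies $\|w\|_\infty\le\|[w]\|\le\|w\|$. If $S\in\Lambda$, the vector $x$ of Lemma 4(a) therefore satisfies Eq. (3), by Eq. (4).

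Conversely, suppose Eqs. (1)–(3) hold. Then $\|x\|_\infty\le R$, and Eq. (4) gives $\|\Phi(x,\ell(f)\circ x)\|_\infty\le\delta$. By Lemma 4(b), $S\in\Lambda$.

*Size.* For a $q\times q$ matrix $B$, the condition $\|B\|\le\rho$ is the LMI $\begin{pmatrix}\rho I&B\\B^T&\rho I\end{pmatrix}\succeq0$. All constraints are thus affine in $f$ and the auxiliary variables. Their total order is

$$(3q+1)+(r_1+r_2+r_3+1)+4q .$$

With Lemma 6(a), the order is $11q+2$ and there are $2n+4q^2+2q$ auxiliary variables. Here $1/\epsilon=432n^{12}q$ is an integer. Multiplying the LMI by $6n^2\epsilon^{-2q^2}$ makes all coefficients integers of $O(q^2\log n)=O(n\log n)$ bits.

With Lemma 6(b), the order is $\sqrt n\,2^{O(\sqrt{\log n})}$ and there are $n\,2^{O(\sqrt{\log n})}$ auxiliary variables. Multiplying by $6n^2$ gives integer coefficients of magnitude $n^{O(1)}$. Both constructions take polynomial time.

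For the corollary, add $k\le\mathbf 1^Tf\le k$ and a second copy of Eq. (1), with $Qf$ in place of $g(f)$ and new variables $U_1,Z_1,W_1$. The objective is $\operatorname{tr}Z_1=f^TQf$. ∎

### Proof of Theorem 8

Fix $f=1$ on $C$, and $f=0$ outside $C$ and the legs. The pair $(f_{b_i},f_{a_i})$ has four states:

$$0=(0,0),\qquad1=(1,0),\qquad2=(1,1),\qquad *=(0,1).$$

Every $s\in\Omega:=\{0,1,2\}^m$ gives a connected set. Replacing $s_i$ by $*$ gives a disconnected set, denoted $s^{i*}$.

An affine function of $f$ has the form $\varphi(s)=\text{const}+\sum_i\varphi_i(s_i)$, with $\varphi_i(*)=\varphi_i(0)-\varphi_i(1)+\varphi_i(2)$. Hence

$$\varphi(s^{i*})=\varphi(s)+\big(\varphi_i(0)-\varphi_i(1)\big)+\big(\varphi_i(2)-\varphi_i(s_i)\big). \tag{5}$$

For fixed $s\in\Omega$, with $k$ ranging over $\{0,1,2\}$, define

$$\operatorname{osc}_i(\varphi)=\max_k\varphi_i(k)-\min_k\varphi_i(k),\qquad \operatorname{exc}_i(\varphi)=\varphi_i(s_i)-\min_k\varphi_i(k).$$

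If $\varphi\ge0$ on $\Omega$, minimizing leg by leg gives

$$\sum_i\operatorname{exc}_i(\varphi)\le\varphi(s). \tag{6}$$

Call leg $i$ **maximal** for $\varphi$ if $\varphi_i(s_i)=\max_k\varphi_i(k)$, or equivalently if $\operatorname{exc}_i(\varphi)=\operatorname{osc}_i(\varphi)$.

**Lemma 10.** *Let $\varphi^u$, $u\in\mathbb R^D$, be affine functions whose coefficients are polynomials of degree at most $2$ in $u$. If $1\le D\le m/200$, there is an $s\in\Omega$ at which every $\varphi^u$ has more than $m/6$ maximal legs.*

*Proof.* We use Warren's theorem [8] in the form given in [9]: $N\ge D$ real polynomials of degree at most $2$ in $D$ variables have at most $(16eN/D)^D$ sign patterns in $\{-,0,+\}^N$.

Let $\sigma(u)\in\Omega$ list the smallest maximizer of each $\varphi^u_i$. This word is determined by the signs of the $3m$ differences $\varphi_i^u(k)-\varphi_i^u(k')$, $k<k'$. The number of possible words is therefore at most

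$$(48em/D)^D\le(9600e)^{m/200}<e^{m/18}.$$

By Hoeffding's inequality, a uniform $s\in\Omega$ agrees with a fixed word in at most $m/6$ places with probability at most $e^{-m/18}$. A union bound finishes the proof. ∎

*Proof of (a).* Write $F(f,y)=F_0+\mathcal L(f)+\mathcal B(y)$ with $\mathcal L,\mathcal B$ linear. Identify the symmetric matrices with $\mathbb R^D$, where $D=r(r+1)/2$. If $F$ is diagonal, use the diagonal matrices instead, with $D=r$. Both claims say that $D>m/200$, so suppose otherwise. Apply Lemma 10 to $\varphi^u(f)=\langle u,\mathcal L(f)\rangle$, and fix the resulting $s$.

The set $\{T:\ F_0+T+\mathcal B(y)\succeq0\text{ for some }y\}$ is convex. It contains $\mathcal L(\Omega)$ and excludes $\mathcal L(s^{i*})$. Thus $\mathcal L(s^{i*})$ can be strictly separated from the polytope $\operatorname{conv}\mathcal L(\Omega)$.

This gives $u_i$ and $c_i$ such that $\varphi^{u_i}+c_i$ is positive on $\Omega$ and negative at $s^{i*}$. Scale this function to equal $1$ at $s$. By Eqs. (5) and (6),

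$$\operatorname{osc}_i(\varphi^{u_i})>\tfrac12,\qquad\sum_j\operatorname{exc}_j(\varphi^{u_i})\le1 .$$

Among $u_1,\dots,u_m$, choose a basis $(u_j)_{j\in\mathcal I}$ of their span with maximum volume, a device also used in [20]. By Cramer's rule, each $u_i$ is a combination of this basis with coefficients in $[-1,1]$. Since $\operatorname{osc}_i$ is a seminorm,

$$\sum_{j\in\mathcal I}\operatorname{osc}_i(\varphi^{u_j})>\tfrac12\quad\text{for every }i .$$

Put $u=\sum_{j\in\mathcal I}u_j$ and $\rho_i=\sum_{j\in\mathcal I}\operatorname{exc}_i(\varphi^{u_j})$. Then $\sum_i\rho_i\le|\mathcal I|\le D$.

The quantity $\operatorname{gain}_i(\varphi)=\sum_k(\varphi_i(k)-\varphi_i(s_i))$ is linear in $\varphi$, and is at least $\operatorname{osc}_i(\varphi)-3\operatorname{exc}_i(\varphi)$. Hence $\operatorname{gain}_i(\varphi^u)>\frac12-3\rho_i$. A maximal leg has gain at most zero, so it has $\rho_i>1/6$. Therefore $\varphi^u$ has at most $6D<m/6$ maximal legs, contradicting the choice of $s$.

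*Proof of (b).* Suppose $r\le m/6000$. Add a small positive multiple of $I$ to $F$. Then $F$ is positive definite on $\Omega$, and each of the finitely many matrices $F(s^{i*})$ still has a negative eigenvalue.

Apply Lemma 10 to $\varphi^u(f)=u^TF(f)u$ with $D=r$, and fix the resulting $s$. A change of basis leaves this family of functions unchanged, so we may assume $F(s)=I$.

Let $u$ be a standard Gaussian vector in $\mathbb R^r$. Each $\varphi^u$ is nonnegative on $\Omega$, so Eq. (6) gives

$$\sum_i\mathbb E\operatorname{exc}_i(\varphi^u)\le\mathbb E\|u\|^2=r .$$

Apply Eq. (5) to the matrix function $F$. Since $F(s^{i*})\not\succeq0$, one of the two bracketed differences, say $\Delta$, has an eigenvalue $\lambda<-1/2$. Also $\operatorname{osc}_i(\varphi^u)\ge|u^T\Delta u|$.

Work in an eigenbasis of $\Delta$, and condition on all coordinates except the coordinate $\zeta$ belonging to $\lambda$. The event $|u^T\Delta u|\le\tau$ confines $\zeta^2$ to an interval of length less than $4\tau$. The density of $\zeta^2$ is decreasing, so

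$$\Pr\big(\operatorname{osc}_i(\varphi^u)\le\tau\big)\le\Pr(\zeta^2\le4\tau)\le2\sqrt\tau .$$

A maximal leg has either $\operatorname{osc}_i\le\tau$ or $\operatorname{exc}_i>\tau$. Take $\tau=1/400$ and use Markov's inequality. The expected number of maximal legs is at most

$$m/10+400r\le m/10+m/15=m/6 .$$

This contradicts the choice of $s$. ∎

### Proof of Theorem 9

Take $2m$ nodes $(j,\beta)$, with $j\in\mathbb Z_m$ and $\beta\in\{0,1\}$. Add $4m$ connector nodes $(j,\beta,\beta')$, each adjacent to $(j,\beta)$ and $(j+1,\beta')$. The maximum degree is $4$.

For $\xi\in\{0,1\}^m$, select all nodes $(j,\beta)$ and the connectors with $\beta+\beta'\equiv\xi_j\pmod2$. The indicator of this set is affine in $\xi$. The set induces one cycle if $|\xi|$ is odd, and two cycles if $|\xi|$ is even.

Substitute this indicator into $F$ and add a small positive multiple of $I$. The resulting matrix $F(\xi)$ has degree at most $\kappa$. It is positive definite for odd $|\xi|$ and has a negative eigenvalue for even $|\xi|$. We may assume $\kappa<m$, since otherwise the claim is trivial.

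On the $r2^m$-dimensional space of maps $u:\{0,1\}^m\to\mathbb R^r$, consider the quadratic form

$$B(u)=\sum_\xi(-1)^{|\xi|+1}\,u(\xi)^TF(\xi)\,u(\xi).$$

Each odd point contributes $r$ positive directions, and each even point contributes at least one. So $B$ is positive definite on a subspace of dimension $(r+1)2^{m-1}$.

Put $D=\lfloor(m-\kappa-1)/2\rfloor$. Parity is orthogonal to every polynomial of degree less than $m$. Hence $B$ vanishes on the subspace of maps whose coordinates have degree at most $D$. The two subspaces meet only in zero, so

$$r\sum_{j\le D}\binom mj+(r+1)2^{m-1}\le r2^m .$$

By the symmetry of the binomial coefficients, this gives

$$2^m\le r\sum_{D<j<m-D}\binom mj\le r(\kappa+1)\frac{2^m}{\sqrt m}.$$

The last step uses $m-2D-1\le\kappa+1$ and $\binom mj\le2^m/\sqrt m$. Therefore $r\ge\sqrt m/(\kappa+1)$. ∎
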